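# Lower Bounds for Integer Hulls of Weak Majorization Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $K\subseteq\{1,\dots,n\}$ contain 1. We consider the convex hull $Q(q;K)$ of the integral vectors whose $r$ largest components have sum at most that of the $r$ largest components of $q$, for all $r\in K$. Dahl described this polyhedron completely for $K=\{1,\dots,k\}$. We show that, for every $K$, its worst-case complexity is governed by the number $h$ of gaps of $K$. For all $q$ it has an extended formulation of size $n^{O(h+1)}$, while for some $q$ every extended formulation has size $2^{\Omega(h^{1/3}/\log^{7/3}n)}$. If the gaps are at least $h^2\log^4n$ apart, the lower bound improves to $2^{\Omega(h/\log h)}$. With data encoded in binary, linear optimization over $Q(q;K)$ is NP-hard already when $K$ consists of the odd numbers.

*Keywords:* Majorization; integer hull; extension complexity.

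## 1 Introduction

Majorization compares two vectors through the sums of their largest components, see [15]. Let $q\in\mathbb Z^n$ be nonincreasing, and let $x_{[j]}$ be the $j$th largest component of $x\in\mathbb R^n$. Weak submajorization of $x$ by $q$ is the system

$$\sum_{j=1}^r x_{[j]}\le\sum_{j=1}^r q_j \tag{1}$$

for $r=1,\dots,n$. Its solution set is an integral polyhedron, on which the greedy algorithm solves linear programs.

Dahl [3] retained (1) only for $r\le k$. Fractional vertices then appear, but the integer hull remains simple. For positive, strictly decreasing $q$ he found all its vertices and facets, as well as a fast optimization algorithm. See also Dahl and Margot [4].

In this paper we ask how far this tractability extends when (1) is imposed for $r$ in an arbitrary set $K$ with $1\in K$. A *gap* of $K$ is a maximal interval of $\{1,\dots,n\}\setminus K$. Weak submajorization has no gap, and Dahl's ordering has one. Let $h$ be the number of gaps, and let $\operatorname{ext}(K)$ be the largest extension complexity of the integer hull over all $q$. We prove that, for **every** such $K$,

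$$\Omega\big(h^{1/10}+\log n\big)\le\log\operatorname{ext}(K)\le O\big((h+1)\log n\big).$$

So linear formulations of quasi-polynomial size exist for all $q$ precisely when the number of gaps is polylogarithmic, whatever their positions and lengths. When the gaps are at least $h^2\log^4 n$ apart, $\log\operatorname{ext}(K)$ equals $h+1$ up to factors logarithmic in $n$. We also prove NP-hardness, for binary encoded data, for each efficiently listable family of sets with at least $n^\delta$ gaps, where $\delta>0$ is fixed. We know of no earlier superpolynomial lower bound or hardness result for these polyhedra.

Several ideas come from earlier work. Kim, Tawarmalani and Richard [13] reduce the convexification of a symmetric set to that of its nonincreasing members. We use this for the upper bound, together with a proximity theorem [2] and a reflection argument of Hayes and Larman [10]. The lower bounds are inherited from stable set polytopes [7, 9]. Storing a solution in the residues of one integer is a classical device, see Lagarias [14]. Eisenbrand and Rothvoß [5] used one-sided rounding errors to prove hardness for mixing sets.

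The nearest construction is that of Briański et al. [1], who pass one large integer along an integer program whose constraints form a path. They are free to choose coefficients and to add bounded remainder variables. Here the constraint matrix is prescribed by $K$, and only the majorant may be chosen.

Section 2 gives definitions, and Section 3 proves the upper bound. Section 4 constructs a family of faces. In Section 5 we map subfaces of these onto stable set polytopes and derive the lower bounds.

*Notation.* We write $\mathbb N_t=\{1,\dots,t\}$ and $x(S)=\sum_{j\in S}x_j$. The $i$th unit vector is $e_i$, and logarithms have base 2. The integer hull of a polyhedron $R$ is $R_I$, and $\operatorname{STAB}(G)$ is the convex hull of the incidence vectors of the stable sets of a graph $G$. For a rational $z$ whose denominator is prime to $\mu$, we let $\langle z\rangle_\mu\in\{0,\dots,\mu-1\}$ be its residue modulo $\mu$. Standard polyhedral facts are taken from [16].

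## 2 Weak $K$-majorization and optimization

Throughout, $n\ge2$, $1\in K\subseteq\mathbb N_n$, and $K$ has $h$ gaps. A *majorant* is a nonincreasing vector $q\in\mathbb Z^n$. The vectors satisfying (1) for all $r\in K$ form the polyhedron

$$P(q;K)=\{x\in\mathbb R^n\mid x(S)\le q(\mathbb N_{|S|})\text{ for all }S\subseteq\mathbb N_n\text{ with }|S|\in K\}.$$

We put $Q(q;K)=P(q;K)_I$. Both polyhedra are symmetric. Since $1\in K$, they are pointed with characteristic cone $-\mathbb R^n_+$. For $c\ge0$ we consider the problem

$$\max\{c^Tx\mid x\in P(q;K),\ x\text{ integral}\}. \tag{2}$$

The *extension complexity* $\operatorname{xc}(R)$ of a polyhedron $R$ is the least number of inequalities in a system of linear equations and inequalities whose solution set has $R$ as an affine image. It does not increase on passing to a face or an affine image. We define $\operatorname{ext}(K)=\sup_q\operatorname{xc}(Q(q;K))$.

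By linear programming duality,

$$\sum_{j=1}^r x_{[j]}=\min\Big\{r\tau+\sum_{j=1}^n w_j\ \Big|\ \tau\in\mathbb R,\ w\ge0,\ w_j\ge x_j-\tau\text{ for all }j\Big\}. \tag{3}$$

Hence $\operatorname{xc}(P(q;K))=O(n^2)$ for every $K$, and all difficulties below are caused by integrality.

**Lemma 1** *If $Q(q;K)$ has $V$ nonincreasing vertices, then $n\le\operatorname{xc}(Q(q;K))\le V+O(n^2)$.*

**Proof.** Write $Q=Q(q;K)$. Since $Q$ is pointed, the lineality space of an extension may be factored out. What remains is pointed and has dimension at least $n$, so it needs at least $n$ inequalities.

For the upper bound we follow [13]. Consider the vectors $x$ that are weakly submajorized by some convex combination $y$ of the nonincreasing vertices. As $y$ is nonincreasing, (3) describes this set with $V+O(n^2)$ inequalities. The set is convex, closed downwards and contains all vertices of $Q$, so it contains $Q$. Conversely, such an $x$ lies below a convex combination of permutations of $y$, see [15], and therefore belongs to $Q$. □

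## 3 Vertices of the integer hull

The nonincreasing vertices found in [3] agree with $q$ on an initial segment and then have at most two constant pieces. In general each gap accounts for a bounded number of pieces.

**Lemma 2** *Let $x$ be a nonincreasing vertex of $Q(q;K)$. There are at most $9h+1$ disjoint intervals of $\mathbb N_n$ such that $x$ is constant on each of them and agrees with $q$ elsewhere.*

**Proof.** By symmetry and the rearrangement inequality, $x$ maximizes $c^Tx$ for some $c_1>\dots>c_n>0$. Thus neither $x+e_i$ nor $x+e_i-e_j$ with $i<j$ is feasible. Put $x_0=\infty$ and $x_{n+1}=-\infty$. Call $t\in K\cup\{0\}$ *tight* if $x(\mathbb N_t)=q(\mathbb N_t)$. At all other elements of $K$ the slack is at least 1.

Let $t$ be the last tight index. If $x_i<x_t$ for some $i\in(t,n]$, then for the first such $i$ the vector $x+e_i$ is nonincreasing and feasible. So $x$ is constant after $t$.

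Now let $t<t'$ be consecutive tight indices. If $t'=t+1$, then $x_{t'}=q_{t'}$. Suppose $t'\ge t+2$. In $(t,t']$, let $i$ be the first index with $x_i<x_t$, and $j$ the last with $x_j>x_{t'+1}$. If either does not exist, $x$ is constant on $(t,t']$. Otherwise $i\ge j$, because for $i<j$ the vector $x+e_i-e_j$ would be nonincreasing and feasible. In both cases $x$ has at most three constant pieces on $(t,t']$.

Moreover, $[t-1,t'+1]$ meets a gap. If it did not, the constraints at $t\pm1$ and $t'\pm1$ would give

$$x_t\ge q_{t+1}>x_{t+1}\qquad\text{and}\qquad x_{t'}>q_{t'}\ge x_{t'+1},$$

so that $i=t+1<t'=j$. Each gap meets at most three of the intervals $[t-1,t'+1]$, and the count follows. □

**Lemma 3** *Let $R=\{y\in\mathbb R^s\mid Ay\le b\}$ be pointed, with $1\le s\le n$. Suppose that $A$ and $b$ are integral, that $A$ has at most $2n$ rows, and that its entries are at most $n$ in absolute value. Then $R_I$ has at most $n^{O(s)}$ vertices.*

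**Proof.** The subdeterminants of $A$ are at most $\Delta=n^{2s}$ in absolute value. By [2], each optimal solution of an integer program over $R$ is within $s\Delta$, in the maximum norm, of an optimal solution of its linear relaxation. Using generic objective functions, we see that the vertices of $R_I$ lie in at most $(2n)^s$ boxes of radius $s\Delta$, centered at the vertices of $R$.

On one box, the slack of each row ranges over an interval of length $n^{O(s)}$. Hence only $O(ns\log n)$ of the hyperplanes on which some slack equals $2^j-\frac12$, for an integer $j\ge0$, meet the box. They divide it into $n^{O(s)}$ cells. If $y\ne y'$ are integral points of $R$ in the same cell, each slack at $y'$ is at most twice that at $y$. Then $2y-y'\in R$, so $y$ is not a vertex of $R_I$. Each cell therefore contains at most one vertex. □

**Theorem 4** *We have $\operatorname{ext}(K)\le n^{O(h+1)}$. Problem (2) can be solved in time $n^{O(h+1)}$ times a polynomial in the input size.*

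**Proof.** There are $n^{O(h+1)}$ choices of intervals in Lemma 2. Fix one, and introduce a variable for the value on each interval. The conditions that $x$ is nonincreasing and that $x(\mathbb N_r)\le q(\mathbb N_r)$ for $r\in K$ define a polyhedron $R$ as in Lemma 3. (A choice without intervals gives only the point $q$.) A nonincreasing vertex of $Q(q;K)$ of this form is a vertex of $R_I$. Lemmas 1 and 3 now give the first statement.

For the second, sort $c$ and optimize over each $R_I$. Kannan's algorithm [12] solves an integer program in $s$ variables in time $s^{O(s)}$ times a polynomial in its size. □

## 4 Faces determined by gaps

The partial sums of a nonincreasing integral vector form a concave function. Where this function meets a bound imposed by $K$, it has a supporting line of integral slope. A neighboring gap leaves that line room to turn, and turning one line moves its intersection with the next. This section describes the resulting faces.

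Choose some gaps that do not contain $n$, any two separated by at least three integers. Write them as the open intervals $(t_0,t_1),(t_2,t_3),\dots,(t_{J-1},t_J)$, where $J$ is odd and $t_0<\dots<t_J$ belong to $K$. We call $t_i$ *pivot $i$*. The interval $[t_{i-1},t_i]$ is *block $i$*, and its length is $\ell_i=t_i-t_{i-1}\ge2$. The interiors of the odd blocks are the chosen gaps.

A *chain* on these blocks consists of the following data.

* Positive integers $a_i,a_i'$ with $a_i+a_i'=\ell_i$, called the *arms* of block $i$. They determine $r_i=t_{i-1}+a_i$ and the rationals
$$\rho_0=1,\qquad \rho_i=-\rho_{i-1}a_i'/a_i .$$
* Rational *offsets* $o_0=0,o_1,\dots,o_J$ satisfying
$$o_i-o_{i-1}\in(\rho_{i-1}/a_i)\,\mathbb Z\qquad(i=1,\dots,J). \tag{4}$$

Note that $\rho_i$ has sign $(-1)^i$. With pivot $i$ we associate the progression $\Lambda_i=o_i+\rho_i\mathbb Z$.

**Proposition 5** *Given a chain and a positive integer $H$, one can compute in polynomial time a majorant $q_1>\dots>q_n>0$ and affine functions $y_1,\dots,y_J$ on $\mathbb R^n$ such that the face*

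$$F_0=\{x\in Q(q;K)\mid x(\mathbb N_{t_i})=q(\mathbb N_{t_i})\text{ for }i=0,\dots,J\}$$

*has the following properties.*

*(i) For each integral $x\in F_0$ and $0<i<J$ there is $z_i\in\Lambda_i$ such that $y_i(x)\ge z_i\ge y_{i+1}(x)$ if $i$ is even, and $y_i(x)\le z_i\le y_{i+1}(x)$ if $i$ is odd.*

*(ii) Let $z_i=o_i+\rho_i\sigma_i$ for $i=0,\dots,J$, where the $\sigma_i$ are integers with $|\sigma_i|\le H$. Then some integral $x\in F_0$ satisfies $y_i(x)=\min(z_{i-1},z_i)$ for all odd $i$, and $y_i(x)=\max(z_{i-1},z_i)$ for all even $i$.*

**Proof.** By (4), the equations $b_0=0$ and $b_i-b_{i-1}=a_i(o_i-o_{i-1})/\rho_{i-1}$ define integers. Enlarge $H$ so that all $|b_i|\le H$, and put

$$W=(n+1)H,\qquad\eta=1/(3n^2),\qquad M=15n^2W.$$

Thus $M\eta=5W$.

*The majorant.* Put $r_0=0$ and $r_{J+1}=n+1$. Let $\Phi$ be the continuous function with $\Phi(0)=1$ and slope $J+1-i$ on $[r_i,r_{i+1}]$, for $i=0,\dots,J$. Let $\Phi_i$ be the affine function that agrees with $\Phi$ on this interval. Then $\Phi=\min_i\Phi_i$.

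Obtain $\Psi_0$ from $\Phi$ by replacing it with its chord on each odd block. The function $\Psi_0$ is concave, its slopes are at least 1, and its slope drops by at least $1/n$ at each pivot. Between consecutive members $t,t'$ of $\{0,t_0,\dots,t_J,n+1\}$, put $\beta(r)=(r-t)(t'-r)$. Finally let $\Psi=\Psi_0+\eta\beta$.

The first differences of $\beta$ are at most $n$ in absolute value. Its second differences are at most $2n$ at pivots, and equal $-2$ elsewhere. Hence $\Psi$ has first differences at least $\eta$ and second differences at most $-\eta$. Also $\Psi=\Phi$ at the pivots. At every other element of $K$ we have $\Psi\ge\Phi+\eta$, since no such element lies in an odd block.

On $\{0,\dots,n\}$ define $f(t_i)=M\Phi(t_i)+b_i$, and $f(r)=\lfloor M\Psi(r)\rfloor$ when $r$ is not a pivot. Since $|f-M\Psi|\le H$ and $M\eta>4H$, the sequence $f$ is strictly increasing and strictly concave, and $f(0)>0$. Thus $q_1=f(1)$ and $q_r=f(r)-f(r-1)$ for $r\ge2$ define a positive, strictly decreasing majorant. It satisfies $q(\mathbb N_r)=f(r)$ for $r\ge1$.

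Define

$$\begin{aligned}y_i(x)&=o_{i-1}+\frac{\rho_{i-1}}{a_i}\big(x(\mathbb N_{r_i})-M\Phi(r_i)-b_{i-1}\big)\\&=o_i-\frac{\rho_i}{a_i'}\big(x(\mathbb N_{r_i})-M\Phi(r_i)-b_i\big).\end{aligned} \tag{5}$$

The two expressions agree by the definitions of $\rho_i$ and $b_i$.

*Property (i).* For $x\in F_0$, the first $t_i$ components have the largest possible sum. They are therefore at least $x_{[t_i]}$, and the others are at most $x_{[t_i]}$. With the integer $\sigma_i=x_{[t_i]}-M(J+1-i)$ we obtain

$$x(\mathbb N_{r_i})\le M\Phi(r_i)+b_i-a_i'\sigma_i,\qquad x(\mathbb N_{r_{i+1}})\le M\Phi(r_{i+1})+b_i+a_{i+1}\sigma_i .$$

By (5), this says that $(y_i-o_i)/\rho_i\ge\sigma_i\ge(y_{i+1}-o_i)/\rho_i$. Take $z_i=o_i+\rho_i\sigma_i$.

*Property (ii).* Put $g_i(r)=M\Phi_i(r)+b_i+\sigma_i(r-t_i)$ and $g=\min_ig_i$. On $[0,n]$ we have $|g_i-M\Phi_i|\le W$. The function $g$ is concave, takes integral values at integers, and has $g(0)>0$. So the equations $x(\mathbb N_r)=g(r)$ for $r\in\mathbb N_n$ define a nonincreasing integral vector $x$.

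As $M>2W$, the minimum defining $g(r)$ at an integer $r$ can be attained only by indices $i$ with $\Phi_i(r)=\Phi(r)$. Consequently $g(t_i)=f(t_i)$, and

$$g(r_i)-M\Phi(r_i)=\min(b_{i-1}+a_i\sigma_{i-1},\ b_i-a_i'\sigma_i). \tag{6}$$

If $r\in K$ is not a pivot, then $g(r)\le M\Phi(r)+W\le M\Psi(r)-4W\le f(r)$. Hence $x\in F_0$.

Under (5), the two terms in (6) correspond to $z_{i-1}$ and $z_i$. Since $y_i$ increases with $x(\mathbb N_{r_i})$ for odd $i$ and decreases for even $i$, property (ii) follows. □

## 5 Stable set polytopes and the integer hull

The main result is the following.

**Theorem 6** *For each $d\ge1$ there is a constant $C\ge1$ with the following property. Let $G$ be a graph with $m$ nodes and maximum degree at most $d$. Suppose that $K$ has a collection of at least $Cm$ gaps, any two of which are separated by at least $Cm^2\log^4n$ integers. Then there is a majorant $q_1>\dots>q_n>0$, computable in time polynomial in $n$, such that $\operatorname{STAB}(G)$ is an affine image of a face of $Q(q;K)$.*

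The plan is to force most of the functions $y_i$ to share one value $z$, whose residues modulo $m$ primes encode a set of nodes. At selected gaps the sequence $(y_i)$ must step down from $z$ to a point of a progression, and then return. The depth of the step measures a residue of $z$. Steps measuring opposite residues have total normalized depth 0 or 1, so congruences can be detected by affine functions. An additional prime makes it too costly to return to a value other than $z$. Since the block lengths are dictated by $K$, the primes are chosen after the blocks.

### 5.1 Construction of the chain

Attaching a new leaf to each isolated node at most doubles $m$, and projection removes the new coordinates. So assume that $G=(\mathbb N_m,E)$ has no isolated nodes. Constants in this construction may depend on $d$.

We shall choose distinct primes $p_0,p_1,\dots,p_m$. Each edge $uv$ has six *tests* $(\mu,\gamma,\varepsilon)$. Here $\mu=p_up_v$, $\varepsilon\in\{1,-1\}$, and $\gamma\in\{0,\dots,\mu-1\}$ is one of the three numbers whose residues modulo $(p_u,p_v)$ are $(0,0)$, $(1,0)$ or $(0,1)$. List the tests so that those of each edge are consecutive.

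Choose $84|E|+11$ of the given gaps, none containing $n$, and form the blocks of Section 4. Label the even blocks, from left to right, with the letters of the word

$$\mathsf U^5\mathsf D^5\,\big(\mathsf T\,\mathsf T\,\mathsf I\,\mathsf O\,\mathsf U^5\mathsf D^5\big)^{6|E|}.$$

The repeated groups correspond to the tests in order. The odd block between $\mathsf I$ and $\mathsf O$ is the *probe* of its test.

Let $X=\lceil C_1m\log^2n\rceil$ for a large constant $C_1$. In particular $X>64$ and $X>16(m+1)$. If $C$ is large in terms of $C_1$, each even block has length greater than $4X^2$. Hence also $4X^2<n$.

**Lemma 7** *One can find in polynomial time distinct primes $p_0,\dots,p_m\in(X,2X]$, none of which divides any of the following numbers:*

*(i) $\ell_i$, $\ell_i-1$ and $\ell_i-p_0$, for any block $i$;*

*(ii) $\ell_i-p_up_v$, where $i$ is the $\mathsf I$-block, the probe or the $\mathsf O$-block of a test of the edge $uv$.*

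**Proof.** Choose the primes in order. When $p_v$ is to be chosen, the listed numbers that are already determined are $O(m)$ nonzero integers of absolute value at most $n$. We exclude their $O(m\log n)$ prime divisors and the primes already chosen.

Choosing $p_0$ determines the numbers $\ell_i-p_0$. They are not divisible by $p_0$, because $\ell_i$ is not. For $v\ge1$, choosing $p_v$ determines at most $18d$ numbers $\ell_i-p_up_v$ with $u<v$. For the same reason, they are divisible by neither $p_u$ nor $p_v$. Divisibility of one of them by another earlier prime $p_w$ confines $p_v$ to one residue class modulo $p_w$. This class has at most one member in $(X,2X]$, so $O(m)$ further exclusions suffice.

The interval $(X,2X]$ contains $\Omega(X/\log X)=\Omega(C_1m\log n)$ primes. For large $C_1$, one of them remains available. □

Call a nonzero rational *regular* if, in lowest terms, none of $p_0,\dots,p_m$ divides its numerator or denominator. A probe of length $\ell$ is *short* if $\ell<\mu$ and *long* if $\ell>\mu$. Equality is excluded by Lemma 7. We assign arms as follows, where $\ell$ is the length of the block and $\mu$ is the modulus of its test.

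| Block | Arms $(a,a')$ |
|---|---|
| $\mathsf U$ | $(\ell-p_0,\ p_0)$ |
| $\mathsf D$ | $(p_0,\ \ell-p_0)$ |
| $\mathsf I$ | $(\ell-\mu,\ \mu)$ |
| short probe | $(\ell-1,\ 1)$ |
| $\mathsf O$ after a short probe | $(\mu,\ \ell-\mu)$ |
| long probe | $(\mu,\ \ell-\mu)$ |
| $\mathsf O$ after a long probe | $(1,\ \ell-1)$ |
| any other odd block | $(\ell-1,\ 1)$ |

All these arms are positive. Apart from the entries $p_0$ and $\mu$, they are regular. For a test with probe $i$, define $\omega=\rho_{i-1}/\mu$. This number is positive, as $i$ is odd.

**Lemma 8** *Regular arms for the $\mathsf T$-blocks can be found in polynomial time such that, for each test, $\omega$ is regular and $\omega\equiv\varepsilon\pmod\mu$.*

**Proof.** Treat the tests in order. Each block multiplies $\rho$ by $-a'/a$. The factors $p_0$ cancel over each word $\mathsf U^5\mathsf D^5$, and the modulus of each earlier test cancels within its group. Thus $\omega$ is a known regular number $\omega'$ times the multipliers of the two current $\mathsf T$-blocks. We need their product to be congruent to $\theta=\varepsilon/\omega'$ modulo $\mu$.

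At least $(p_u-3)(p_v-3)\ge\mu/2$ residues $\theta_1$ modulo $\mu$ avoid $0$, $1$ and $\theta$ modulo both primes. For each of them, $\theta_2=\theta/\theta_1$ avoids 0 and 1 modulo both primes. For the $j$th of the two blocks, of length $\ell$, choose $0<a<\mu$ with $a(1-\theta_j)\equiv\ell\pmod\mu$. Its multiplier is then $-(\ell-a)/a\equiv\theta_j$. Since $\ell$ is prime to $\mu$, the map from $\theta_1$ to $a$ is injective for either block.

Each of the $m+1$ primes divides $a(\ell-a)$ for at most $2(\mu/X+1)\le4\mu/X$ values $a\in(0,\mu)$. Hence at most $8(m+1)\mu/X<\mu/2$ choices of $\theta_1$ produce an arm that is not regular. Enumeration finds a suitable choice. □

A pivot is *loose* if it is an end of a probe, and *rigid* otherwise. Rigid pivots get offset 0. For a test with probe $i$, put $o_{i-1}=\varepsilon\gamma\omega$. Put $o_i=o_{i-1}$ if the probe is short, and $o_i=0$ if it is long.

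To check (4), note that the offset can change only at the $\mathsf I$-block, at a long probe, or at the $\mathsf O$-block after a short probe. For these blocks $j$, the number $\rho_{j-1}/a_j$ equals $-\omega$, $\omega$ and $-\omega/(\ell_i-1)$, respectively. Each change is an integral multiple of $\omega$, so we have a chain.

The probes divide the rigid pivots into *runs* of consecutive pivots. We record three facts.

**(A)** If pivot $j$ is rigid, then $\rho_j$ is a power of $p_0$ times a regular number.

**(B)** Each run contains a pivot $j$ with $0<j<J$ for which $\rho_j$ is $p_0^5$ times a regular number. It is the right end of the fifth $\mathsf U$-block.

**(C)** For a test with probe $i$, let $\kappa=\ell_i-1$ if the probe is short, and $\kappa=1$ if it is long. Then $\kappa$ is regular, $\kappa<\mu$, and

$$\rho_{i-2}\in\omega\mathbb Z,\qquad\rho_{i+1}\in(\omega/\kappa)\mathbb Z.$$

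Indeed, $\rho_{i-2}=-(\ell_{i-1}-\mu)\omega$. For a short probe $\rho_{i+1}=(\ell_{i+1}-\mu)\omega/\kappa$, and for a long one $\rho_{i+1}=(\ell_i-\mu)(\ell_{i+1}-1)\omega$.

### 5.2 The projection

**Proof of Theorem 6.** Let $\Gamma$ be the product of the absolute values of the numerators of $\rho_j$ over all rigid pivots $j$. By (A), $\Gamma$ is prime to $p_1\cdots p_m$. Apply Proposition 5 with

$$H=\Big\lceil\Big(\Gamma p_1\cdots p_m+\max_j|\rho_j|+\max_j|o_j|\Big)\Big/\min_j|\rho_j|\Big\rceil .$$

All these numbers have polynomially many bits. We pass from $F_0$ to a smaller face in two steps. Each face of $Q(q;K)$ is the convex hull of its integral points, so it suffices to check inequalities at such points.

By Proposition 5(i), the inequality $(-1)^j(y_j-y_{j+1})\ge0$ holds on $F_0$ for $0<j<J$. Let $F_1$ be the face on which it is an equation for all rigid pivots $0<j<J$. At an integral point of $F_1$, the functions $y_j,y_{j+1}$ belonging to one run share a value. We call it the *value* of the run. It lies in $\rho_j\mathbb Z$ for each pivot $0<j<J$ of the run.

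For a test $s=(\mu,\gamma,\varepsilon)$ with probe $i$, define the affine function

$$\delta_s=\frac{(y_{i-1}-y_i)+(y_{i+1}-y_i)}{2\mu\omega}.$$

Both terms in the numerator are nonnegative on $F_0$.

**Claim 1:** *Consider an integral point of $F_1$. Let $z=y_{i-1}$ and $z'=y_{i+1}$ be the values of the runs before and after the probe of $s$. If $z\ne z'$, then $\delta_s>2$. If $z=z'$, then $\delta_s\ge\langle\varepsilon(z-\gamma)\rangle_\mu/\mu$.*

By (C), $z-z'$ is an integral multiple of the regular number $\omega/\kappa$. By (B), both $z$ and $z'$ have $p_0$-adic valuation at least 5. So $z-z'$ is an integral multiple of $p_0^5\omega/\kappa$. If it is nonzero, then

$$\delta_s\ge\frac{|z-z'|}{2\mu\omega}\ge\frac{p_0^5}{2\mu\kappa}\ge\frac{X^5}{32X^4}>2.$$

Now let $z=z'$. Proposition 5(i) gives $z_{i-1}\in\varepsilon\gamma\omega+\mu\omega\mathbb Z$ with $z\ge z_{i-1}\ge y_i$. By (C), $z/\omega$ is an integer. Hence $(z-z_{i-1})/\omega$ is a nonnegative integer congruent to $z/\omega-\varepsilon\gamma$ modulo $\mu$. By Lemma 8 it is congruent to $\varepsilon(z-\gamma)$. Since $\delta_s=(z-y_i)/(\mu\omega)$, Claim 1 follows.

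**Claim 2:** *For each edge, the sum of $\delta_s$ over its six tests is at least 2 on $F_1$. At an integral point, equality holds if and only if the following three conditions are met:*

* *the runs adjacent to these tests have a common value $z$;*
* *$z\equiv\gamma\pmod\mu$ for one of the three residues $\gamma$ of the edge;*
* *$\delta_s=\langle\varepsilon(z-\gamma)\rangle_\mu/\mu$ for all six tests.*

If the value changes at one of the six probes, the sum exceeds 2 by Claim 1. Otherwise there is a common value $z$, because the tests are consecutive. For each $\gamma$,

$$\frac{\langle z-\gamma\rangle_\mu+\langle\gamma-z\rangle_\mu}{\mu}=\begin{cases}0&\text{if }z\equiv\gamma\pmod\mu,\\1&\text{otherwise.}\end{cases} \tag{7}$$

At most one of the three congruences holds. Together with Claim 1, this proves Claim 2.

Let $F$ be the face of $F_1$ on which equality holds for every edge. For each node $v$, choose an edge $uv$, and let $s,s'$ be its two tests with $\gamma\equiv0\pmod{p_u}$ and $\gamma\equiv1\pmod{p_v}$. Define the affine map $\pi:\mathbb R^n\to\mathbb R^m$ by

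$$\pi_v=1-\delta_s-\delta_{s'}.$$

At an integral point $x\in F$, all runs have the same value $z$. Put $\xi_v=\langle z\rangle_{p_v}$. By Claim 2, $(\xi_u,\xi_v)\in\{(0,0),(1,0),(0,1)\}$ for each edge $uv$. So $\xi$ is the incidence vector of a stable set, and (7) gives $\pi(x)=\xi$. Therefore $\pi(F)\subseteq\operatorname{STAB}(G)$.

**Claim 3:** *The incidence vector $\xi$ of any stable set lies in $\pi(F)$.*

By the Chinese remainder theorem there is a multiple $z$ of $\Gamma$ with $0\le z<\Gamma p_1\cdots p_m$ and $z\equiv\xi_v\pmod{p_v}$ for all $v\in\mathbb N_m$. For each rigid pivot $j$ put $z_j=z$. This point belongs to $\Lambda_j$ by the choice of $\Gamma$. For a test with probe $i$, put

$$z_{i-1}=z-\omega\,\langle\varepsilon(z-\gamma)\rangle_\mu .$$

The calculation in Claim 1 shows that $z_{i-1}\in\Lambda_{i-1}$. If the probe is short, then $\Lambda_{i-1}\subseteq\Lambda_i$, and we put $z_i=z_{i-1}$. If it is long, then $\Lambda_{i+1}\subseteq\Lambda_i$, and we put $z_i=z$.

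Our choice of $H$ allows us to apply Proposition 5(ii). The blocks next to a probe are even, so the resulting point $x\in F_0$ has $y_i=z_{i-1}$ at each probe $i$, and $y_j=z$ at every other block. Thus $x\in F_1$. All equality conditions of Claim 2 hold, so $x\in F$ and $\pi(x)=\xi$. This proves Claim 3.

By convexity, $\pi(F)=\operatorname{STAB}(G)$. □

### 5.3 Lower bounds

We use the following result of Göös, Jain and Watson [9, Theorem 1 and the remark after it]. There are $m$-node graphs $G$, with maximum degree bounded by an absolute constant, for which $\operatorname{xc}(\operatorname{STAB}(G))\ge2^{\Omega(m/\log m)}$.

**Theorem 9** *Let $1\in K\subseteq\mathbb N_n$, and let $K$ have $h$ gaps. The following bounds hold with absolute constants, even if only positive, strictly decreasing majorants are allowed.*

*(i) If $h'\ge2$ of the gaps are pairwise separated by at least $h'^2\log^4n$ integers, then $\log\operatorname{ext}(K)=\Omega(h'/\log h')$.*

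*(ii) $\log\operatorname{ext}(K)=\Omega(h^{1/3}/\log^{7/3}n)$.*

*(iii) $\log\operatorname{ext}(K)=\Omega(h^{1/10}+\log n)$.*

**Proof.** Lemma 1 gives $\log\operatorname{ext}(K)\ge\log n\ge1$, which covers bounded values of $h'$ below.

For (i), apply Theorem 6 to the graphs of [9] with $m=\lfloor h'/C\rfloor$.

For (ii), put $h'=\lfloor(h/(2\log^4n))^{1/3}\rfloor$ and $\Delta=\lceil h'^2\log^4n\rceil$. Then $h'\Delta\le h$. Taking every $\Delta$th gap gives $h'$ gaps that are separated by at least $\Delta$ integers, so (i) applies.

For (iii), either $\log n\ge h^{1/10}$, or the bound in (ii) is $\Omega(h^{1/3-7/30})=\Omega(h^{1/10})$. □

Theorems 4 and 9 combine to give an unconditional classification.

**Corollary 10** *Let $1\in K_n\subseteq\mathbb N_n$ for each $n$. The polyhedra $Q(q;K_n)$ have extended formulations of size $2^{(\log n)^{O(1)}}$, uniformly in $q$, if and only if $K_n$ has at most $(\log n)^{O(1)}$ gaps.*

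**Theorem 11** *Fix $\delta>0$ and sets $K_n$ with $1\in K_n\subseteq\mathbb N_n$. Suppose that $K_n$ can be listed in time polynomial in $n$ and has at least $n^\delta$ gaps for all large $n$. Then problem (2) with $K=K_n$, and with $q$ and $c$ encoded in binary, is NP-hard.*

**Proof.** Finding a maximum stable set is NP-hard for graphs of maximum degree 3 [8]. Given such a graph with $m$ nodes, choose a sufficiently large $n=m^{O(1)}$ with $n^\delta\ge\lceil Cm\rceil\,\lceil Cm^2\log^4n\rceil$. After thinning the gaps as above, we can apply Theorem 6.

Each of $F_0$, $F_1$ and $F$ is obtained from its predecessor by maximizing a linear function, namely the sum of the inequalities that were set to equality. Call these functions $c^0,c^1,c^2$, and let $c^3$ be the linear part of $\sum_v\pi_v$. Scale all four to be integral. Their encoding lengths are polynomial, and the lexicographic maximum of $(c^0,c^1,c^2,c^3)$ over $Q(q;K_n)$ determines the stability number.

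The vertices of $Q(q;K_n)$ are integral and have polynomial encoding length [16, Chapter 17]. So there is an integer $B$ with polynomially many bits for which

$$c=B^3c^0+B^2c^1+Bc^2+c^3$$

orders them lexicographically. For each $j$, the tuple $(c^0_j,\dots,c^3_j)$ is lexicographically nonnegative, since otherwise subtracting $e_j$ would improve a lexicographic maximizer. Hence $c\ge0$ for large $B$. The values of $c^0,c^1,c^2$ on $F$ are known, so the optimal value of (2) yields the stability number. □

**Examples.** Let $K$ consist of the odd numbers in $\mathbb N_n$. Then (2) is NP-hard, and $\operatorname{ext}(K)\ge2^{\Omega(n^{1/3}/\log^{7/3}n)}$.

Far fewer omissions have the same effect. Let $K$ omit only the cubes $8,27,64,\dots$. Again (2) is NP-hard. There are about $n^{1/3}$ gaps, and the upper half of them are $\Omega(n^{2/3})$ apart. Theorem 4, and Theorem 9(i) with $h'$ of order $n^{1/3}/\log^2n$, give

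$$2^{\Omega(n^{1/3}/\log^3n)}\le\operatorname{ext}(K)\le2^{O(n^{1/3}\log n)}.$$

## 6 Conclusions

The polynomial solvability found in [3] extends to any fixed number of gaps, and so does the existence of compact extended formulations. For every arrangement of $n^\delta$ gaps, some majorant requires formulations of size $2^{n^{\Omega(1)}}$. Under the hypotheses of Theorem 11, the argument of Karp and Papadimitriou [11] also excludes a complete linear description whose inequalities can be recognized in NP, unless NP = coNP.

The exponent is determined up to logarithmic factors when the gaps are well separated. Any stronger lower bound for stable set polytopes of bounded degree, linear or semidefinite, transfers through Theorem 6. See [6] for recent work on such bounds, which we have not used.

For closely packed gaps a polynomial difference between the exponents remains. For the odd numbers, in particular, we do not know whether $\log\operatorname{ext}(K)$ is nearly linear in $n$. Our majorants have exponentially large entries, and we make no hardness claim for small ones.
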